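# The Cost of Amplification in Limiting Privacy Breaches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evfimievski, Gehrke and Srikant defined privacy breaches in terms of the true distribution of the data. They prevented breaches by having each client report once, through an operator of bounded amplification. A server could prevent breaches in other ways. It could question the same clients many times, and it could ask more revealing questions as it learns the distribution. We determine how many clients it can save by doing so.

Suppose that $N$ clients hold independent, identically distributed $d$-bit records and exchange $T$ public bits. Suppose also that, under every distribution, a breach has probability at most $(NT)^{-C}$, for a suitable constant $C$. We show that the transcript can be reproduced from $N^3 d\cdot\mathrm{polylog}(NT)$ clients who each send one bit by randomized response. If the whole protocol is $\gamma$-amplifying (fully interactive local differential privacy) with $4\le\gamma\le N$, then $(\gamma N)^{3/2}d\cdot\mathrm{polylog}(NT)$ clients suffice. The exponents $3$ and $3/2$ are both optimal, already for decision problems with $d=O(\log N)$. For an arbitrary breach probability $\delta$, polynomially many clients suffice, with an additional error of $\delta$. These bounds count clients and do not limit the server's computation.

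## 1. INTRODUCTION

In the randomization approach to data mining, clients perturb their own records and a server recovers aggregate properties from what they send. Evfimievski, Gehrke and Srikant [7] gave this approach a goal and a method. The goal is to avoid *privacy breaches*: no property of a record that is unlikely under the data distribution should become likely given the server's view. The method is *amplification*: each client sends one message, whose probability varies by at most a factor $\gamma$ between any two records. The method is now called local differential privacy, and its limitations are well studied [5, 10].

A lower bound for the method need not be a lower bound for the goal. A protocol that only has to avoid breaches has two additional freedoms.

**Learning the Prior** A breach is measured against the true distribution. Once the server has checked that a group of records is rare, it can safely use an operator that amplifies this group by a very large factor. Such a protocol is not locally private for any constant $\gamma$.

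**Repeated Questions** A client may answer many questions, as long as her answers together disclose little. Kasiviswanathan et al. [10] proved that local privacy is polynomially equivalent to statistical queries. Their argument requires the privacy parameters of a client's separate answers to have a bounded sum; see the discussion in [4]. Joseph, Mao, Neel and Roth [8] showed that if this sum is $k$ times the overall parameter, repeated questions can be removed at a cost of a factor $O(k)$ in clients, for constant $\gamma$. They also gave a nearly matching pointer-jumping example. However, $k$ can be arbitrarily large. Joseph, Mao and Roth [9] then proved an exponential separation, using very long records.

We give one simulation that removes both freedoms. When the record length and $\log T$ are polylogarithmic in $N$, repeated questions are worth exactly a power of $3/2$, up to logarithmic factors. The two freedoms together are worth exactly a cube.

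**Paper Outline** Section 2 describes the model and the results. Section 3 derives from the absence of breaches a bound on likelihood ratios. Section 4 contains the simulation, and Section 5 the matching lower bounds. Section 6 treats large breach probabilities, and Section 7 lists open questions.

## 2. OVERVIEW

### 2.1 Basic Notions

**The Model** There are $N\ge2$ clients. Their records $X_1,\dots,X_N$ are drawn independently from a distribution $p$ on a finite set $V_X$. We write $d=\log_2|V_X|\ge1$ and $\langle\varphi\rangle=\sum_xp(x)\varphi(x)$.

**Protocols** A protocol is a binary tree of depth $T$. At node $v$, client $i(v)$ announces a bit $\omega=\pm1$ with mean $\mu_v(X_{i(v)})$. The server's coins are nodes where $\mu_v$ is constant. The leaf reached is the *transcript* $\tau$. Its law is $P_p$, or simply $P$. All messages are public.

Let $g_i(v,x)$ be the product of the probabilities of client $i$'s bits on the path to $v$, when her record is $x$. Then $P(v)=\prod_i\langle g_i(v,\cdot)\rangle$. Given $v$, the records are independent, and $X_i$ has posterior $p(x)L_i(v,x)$, where
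$$L_i(v,x)=\frac{g_i(v,x)}{\langle g_i(v,\cdot)\rangle}.$$
We call $L_i$ the *lift*.

**Randomized Response** Fix $\gamma_0>1$ and let $\varepsilon_0=(\gamma_0-1)/(\gamma_0+1)$. In a *one-bit survey*, the server repeatedly chooses a function $\varphi:V_X\to[-1,1]$, which may depend on earlier answers. A fresh client with record $x$ returns one bit of mean $\varepsilon_0\varphi(x)$. This operator is at most $\gamma_0$-amplifying in the sense of [7].

We also fix breach levels $0<\rho_1<\rho_2<1$. Constants may depend on $\gamma_0,\rho_1,\rho_2$. Distance between distributions means total variation distance.

### 2.2 Contributions

| Protocol with $N$ clients | Sufficient for a one-bit survey | Necessary for some problem |
|---|---|---|
| $\gamma$-amplifying, $4\le\gamma\le N$ | $(\gamma N)^{3/2}d\cdot\mathrm{polylog}(NT)$ | $\Omega((\gamma N)^{3/2}/\log^6N)$ |
| breach probability $\le(NT)^{-C}$ | $N^3d\cdot\mathrm{polylog}(NT)$ | $\Omega(N^3/\log^{12}N)$ |

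**Table 1:** Numbers of clients. The lower bounds have $d=O(\log N)$ and $T=N^{O(1)}$.

**Simulation** The upper bounds follow from Statement 2. The server guesses a long stretch of the transcript and accepts it with a probability computed from randomized responses. Accepting stretches by rejection sampling, after making all bits nearly unbiased, comes from the protocol compression of Barak, Braverman, Chen and Rao [3]. In our setting nobody knows the acceptance probability or where a stretch should end, and measuring either accurately is too expensive. We show how to make both decisions with negligible bias from coarse measurements. We use thinning [11], color coding [1], and a mixture over a finite net as in [12].

**Lower Bounds** Section 5 proves the last column of Table 1. It applies to every protocol in which each client reports once with amplification $\gamma_0$. The hard problem combines pointer jumping through disjoint groups, as in [8], with hiding by parities, as in [10].

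**Large Breach Probability** Section 6 gives a polynomial simulation with no restriction on $T$ or on the breach probability. In particular, an exponential separation such as [9] is impossible with records of polynomial length.

## 3. PRIVACY BREACHES AND LIFT

**Definition 1.** *A transcript $\tau$ causes a* breach *under $p$ if, for some client $i$ and property $Q$,*
$$\mathbf P[Q(X_i)]\le\rho_1\quad\text{and}\quad\mathbf P[Q(X_i)\mid\tau]\ge\rho_2.$$
*A protocol is* $\delta$-safe *if, for every $p$, its transcript causes a breach under $p$ with probability at most $\delta$.*

These are the upward breaches of [7]. Our simulations assume nothing about downward breaches. The safe protocol of Section 5 avoids both kinds.

**Definition 2.** *A protocol is* $\gamma$-amplifying *if $g_i(\tau,x)\le\gamma\,g_i(\tau,x')$ for all $i,\tau,x,x'$. It is* one-shot *if the clients speak in turn and each sends one message.*

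The following condition covers both kinds of protocol. It is a bound on approximate max-information [6].

**Definition 3.** *A protocol has* lift $(K,\epsilon)$ under $p$ *if, for every $i$ and every set $E$,*
$$\mathbf P[(X_i,\tau)\in E]\le K\,\mathbf P[(X',\tau)\in E]+\epsilon,\tag{1}$$
*where $X'\sim p$ is independent of the run.*

A $\gamma$-amplifying protocol has lift $(\gamma,0)$ under every $p$.

**Statement 1.** *A $\delta$-safe protocol has lift $(K,4N\delta/\rho_1)$ under every $p$, where $K=2N/(\rho_1(1-\rho_2))$.*

*Proof.* It suffices to prove $\mathbf P[L_i(\tau,x)>K\mid X_i=x]\le4N\delta/\rho_1$ for each $x$ in the support of $p$. If $p(x)>\rho_1/2$, then $L_i\le1/p(x)\le K$.

Otherwise let $w=\rho_1/(2N)$. Let $p'$ produce $x$ with probability $w$ and a sample of $p$ with probability $1-w$. Then $p'(x)\le\rho_1$. If $L_i(\tau,x)>K$, the posterior probability of $x$ under $p'$ is at least $wK/(wK+1)\ge\rho_2$, which is a breach. Under $p'$, client $i$ takes the first option and all others take the second with probability $w(1-w)^{N-1}\ge w/2$. The probability in question is therefore at most $2\delta/w$. □

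## 4. SIMULATION BY RANDOMIZED RESPONSE

**Statement 2.** *There is a constant $C$ with the following property. Given a protocol and $K\ge1$, let $\ell=\lceil C\ln(2NTK)\rceil$. There is a one-bit survey with*
$$\big(K(N+K)\big)^{3/2}\,d\,\ell^{O(1)}$$
*clients whose output is within distance $1/N$ of $P_p$, for every $p$ under which the protocol has lift $(K,e^{-\ell})$.*

Taking $K=\gamma$ gives the first upper bound of Table 1. Taking $K$ from Statement 1 gives the second, with a larger constant $C$.

Call a quantity *negligible* if it is at most $(NTK\ell)^{O(1)}e^{-\Omega(\ell)}$, with implied constants independent of $C$. We choose $C$ last, so that the negligible quantities below are as small as required. Put
$$B=200K(N+K)\ell^2,\qquad\theta=10^{-6}/\ell^2,\qquad\beta=\sqrt\theta/8,\qquad\eta=e^{-\ell/2}.$$
We shall produce the transcript in $\sqrt B\,d\,\ell^{O(1)}$ blocks, spending $B\ell^{O(1)}$ clients on each.

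### 4.1 Measurements

**Statement 3.** *Let $|\varphi(x)|\le R$ and $\|F(x)\|_2\le R$ for all $x$, where $F$ is vector valued. Let $0<\alpha\le R$. With $(R/\alpha)^2\ell^{O(1)}$ clients, a one-bit survey obtains:*

1. *an unbiased estimate of $\langle\varphi\rangle$ that has magnitude $O(R)$, and has error at most $\alpha$ except with probability $e^{-\ell^2}$;*
2. *an unbiased estimate of $\langle F\rangle$ whose error in each coordinate is subgaussian with parameter $\alpha/(2\ell)$;*
3. *an estimate $\hat A$ of $A=\|\langle F\rangle\|_2^2$ with $|\hat A-A|\le(\alpha^2+A)/(10\ell)$, except with probability $(R/\alpha)\ell^{O(1)}e^{-\ell^2/2}$.*

*Proof.* Part 1 is Hoeffding's inequality.

Part 2 is a version of the vector operator of [5]. For each client, draw a standard Gaussian vector $z$ and ask about $\|F(x)\|\operatorname{sign}(z\cdot F(x))/R$. Multiply her bit by $\sqrt{\pi/2}\,Rz/\varepsilon_0$. The result has mean $\langle F\rangle$, and its coordinates are subgaussian with parameter $O(R)$. Average over the clients.

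For part 3, draw $O(\ell^4)$ Gaussian vectors $z$. Except with probability $e^{-\ell^2}$, the root mean square of $z\cdot\langle F\rangle$ is $\sqrt A\,(1\pm1/(100\ell))$. Clipping $z\cdot F(x)$ at $\pm\ell R$ changes its mean over $x$ by at most $2Re^{-\ell^2/2}$ in expectation. Measure each clipped mean within $\alpha/(200\ell)$ by part 1, and average the squares. □

### 4.2 Preparing the Protocol

**Smoothing** Replace each bit $\omega$ by about $2\ell^2/\beta^2$ independent bits of mean $\beta\omega$, and continue according to their majority. Unless some majority is wrong, this is the same as adding noise to the original transcript. A wrong majority has negligible probability, so (1) still holds with $\epsilon=2e^{-\ell}$.

It suffices to simulate the smoothed protocol, and all notation now refers to it. Its depth is $T'=T\ell^{O(1)}$, and $|\mu_v(x)|\le\beta$ everywhere. The true mean of the bit at $v$ is $\mu_v^P=\langle L_{i(v)}(v,\cdot)\mu_v\rangle$.

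**Good Nodes** Write $w\preceq v$ if $w$ is $v$ or an ancestor of $v$. In sums over steps, a leaf contributes zero. Let $D(v)$ be the set of records $x$ that violate one of
$$L_i(w,x)\le2K,\qquad\sum_iL_i(w,x)^2\le B\qquad(\text{all }i,\ w\preceq v),$$
$$\sum_{w\preceq v}L_{i(w)}(w,x)^2\,\big(\mu_w(x)-\mu_w^P\big)^2\le B.$$
Call $v$ *good* if $\langle L_i(w,\cdot)\mathbf 1_{D(w)}\rangle\le\eta$ for all $i$ and all $w\preceq v$.

**Statement 4.** *Under $P$, the transcript is good except with negligible probability.*

The proof is in Appendix A.1.

**The Reference Law** Let $s=\lceil\sqrt B\rceil$. Let $\bar P$ be the average of $P_q$ over the empirical distributions $q$ of all tuples in $V_X^s$. The server knows $\bar P$. Let $m_v\in[-\beta,\beta]$ be the mean of the bit at $v$ under $\bar P$, and put
$$h_v(x)=\mu_v(x)-m_v,\qquad a_v=\mu_v^P-m_v.$$

**Statement 5.** *Under $P$, we have $\sum_{v\prec\tau}a_v^2=O(\sqrt B\,d)$ except with negligible probability.*

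The proof is in Appendix A.2.

If a path leaves $w$ by the bit $\omega$, let $\zeta_w=\omega/(1+m_w\omega)$. Under $\bar P$ this variable has conditional mean zero, and $|\zeta_w|\le2$. Define
$$G_i(v,x)=\prod_{w\prec v,\ i(w)=i}\big(1+h_w(x)\zeta_w\big),\qquad Z_i(v)=\langle G_i(v,\cdot)\rangle.$$
The server knows $G_i$ but not $Z_i$. Since $1+h_w\zeta_w=(1+\mu_w\omega)/(1+m_w\omega)$, we have
$$\frac{P(v)}{\bar P(v)}=\prod_iZ_i(v),\qquad L_i=\frac{G_i}{Z_i},\qquad\langle G_{i(v)}(v,\cdot)h_v\rangle=Z_{i(v)}(v)\,a_v.\tag{2}$$

### 4.3 Choosing Where a Block Ends

The state of the simulation is a node $u$ together with positive numbers $c_1,\dots,c_N$. It is *sound* if $u$ is good and $U_i:=c_iZ_i(u)\in[0.9,1.1]$ for all $i$. Initially $u$ is the root and $c_i=1$. Fix a sound state.

Along any path from $u$, define
$$e_w(x)=c_{i(w)}\,G_{i(w)}(w,x)\,h_w(x).$$
For each $x$, we *cut* this sequence to zero from the first node at which its sum of squares would exceed $6B$. Thus $\sum_we_w(x)^2\le6B$ on every path. Put
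$$A(v)=\sum_{u\preceq w\preceq v}\langle e_w\rangle^2,\qquad\Delta_i(v)=\sum_{u\preceq w\prec v,\ i(w)=i}\langle e_w\rangle\,\zeta_w.$$
The clock $A$ is nondecreasing along paths, and $A(u)\le(2.2\beta)^2\le\theta$.

By Statement 3, $B\ell^{O(1)}$ clients give an estimate with
$$|\hat A(v)-A(v)|\le(\theta+A(v))/(10\ell).$$
In the analysis we condition each such estimate on this inequality. This costs a negligible distance per estimate.

**The Stopping Rule** Let $\psi(a)=\min\{1,e^{\ell(a/\theta-2)}\}$. At every node $v\succ u$ on the path, draw an independent $\hat A(v)$ and stop with probability $\psi(\hat A(v))$. Always stop at a leaf.

This rule does not look ahead. It stops for certain when $A(v)\ge3\theta$, so at the stopping node
$$\sum_{u\preceq w\prec v}\langle e_w\rangle^2\le3\theta.\tag{3}$$
It stops at some non-leaf node with $A(v)<\theta/2$ with probability at most $T'e^{-\ell}$.

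**Statement 6.** *On a given path from $u$ to a leaf, the stopping node can be sampled with $\ell^{O(1)}$ estimates of $A$, up to negligible error.*

*Proof.* For each $j=1,\dots,3\ell$, use binary search along the path to find a position where the estimate passes from below $j\theta/\ell$ to at least $j\theta/\ell$. Positions before the first node and after the last are allowed. Since $A$ is monotone, $A<(j+1)\theta/\ell$ before this position and $A>(j-1)\theta/\ell$ after it.

Let $j(v)$ be the largest $j$ whose position precedes $v$, or zero if there is none. Put $\bar\psi(v)=\psi((j(v)+3)\theta/\ell)$. Every estimate at $v$ satisfies
$$e^{-5}\bar\psi(v)\le\psi(\hat A(v))\le\bar\psi(v).$$

Mark each node independently with probability $\bar\psi(v)$. Visit the marked nodes in order. At each, draw a fresh estimate and stop with probability $\psi(\hat A(v))/\bar\psi(v)$. Whatever the searches returned, the conditional probability of stopping at $v$ is exactly $\mathbf E\,\psi(\hat A(v))$. Each visit stops with probability at least $e^{-5}$, so more than $\ell$ visits have negligible probability. □

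A *proposal* is a path drawn from $\bar P(\cdot\mid u)$ and stopped by this rule. An *ideal block* is a path drawn from $P(\cdot\mid u)$ and stopped by the same rule. The ratio of their probabilities of ending at $v$ is
$$R(v)=\prod_iZ_i(v)/Z_i(u).$$

Call $v$ *tame* if (3) holds and, for all $u\preceq w\preceq v$,
$$\max_i|\Delta_i(w)|\le0.01,\qquad\Big|\sum_i\Delta_i(w)/U_i\Big|\le0.01,\qquad\sum_i\Delta_i(w)^2\le0.01.$$
Let $\pi(u)$ be the probability under $P(\cdot\mid u)$ that the transcript is not good.

**Statement 7.** *Suppose $v$ is good and tame. Then, for all $i$ and $u\preceq w\preceq v$,*
$$|c_iZ_i(w)-U_i-\Delta_i(w)|\le2T'\eta,\qquad|\langle e_w\rangle-c_{i(w)}Z_{i(w)}(w)\,a_w|\le\eta.\tag{4}$$
*Both the proposal and the ideal block end at a good and tame node, except with probability $O(\pi(u))$ plus a negligible term.*

*Proof.* We prove (4) by induction along the path. By (2), a step of client $i$ at node $w'$ changes $c_iZ_i$ by $c_iZ_i(w')a_{w'}\zeta_{w'}$. So the second inequality at earlier nodes gives the first at $w$. Hence $c_iZ_i\in[0.8,1.2]$ from $u$ through $w$. Together with (3) and $|a_w|\le2\beta$, this gives $\sum_{u\preceq w'\preceq w}a_{w'}^2\le1$.

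Before cutting, and with $i=i(w')$,
$$e_{w'}(x)=c_iZ_i(w')\,L_i(w',x)\,\big((\mu_{w'}(x)-\mu_{w'}^P)+a_{w'}\big).$$
For $x\notin D(w)$, the squares of these terms through $w$ sum to at most $2.88(B+4K^2)\le6B$. So only records in $D(w)$ have been cut. Goodness now gives the second inequality at $w$.

Next, fix coefficients $|b_i|\le2$. Along a proposal, $\sum_ib_i\Delta_i$ is a martingale. Its increments have predictable bounds whose squares sum to at most $48\theta$, by (3). The Azuma–Hoeffding inequality gives
$$\mathbf P\Big[\max_w\Big|\sum_ib_i\Delta_i(w)\Big|>0.01\Big]\le2e^{-\ell^2}.\tag{5}$$
This handles the first two conditions of tameness. If the third fails, then by the Paley–Zygmund inequality the event in (5) occurs for a constant fraction of sign vectors $b$. Thus a proposal is tame except with negligible probability.

By (4), $R\in[0.9,1.1]$ at good and tame nodes. At the first node that is not both, we therefore have $R\in[0.8,1.2]$. The proposal and the ideal block reach any such node with comparable probabilities. Loss of tameness is negligible for the proposal, and loss of goodness has probability at most $\pi(u)$ for the ideal block. The last claim follows. □

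### 4.4 Accepting a Block

We need a bounded and almost unbiased estimate of $R(v)$. It need not be accurate.

**Inverses** Let $F(x)=(c_iG_i(u,x))_{i\le N}$, replaced by zero when $\|F(x)\|^2>2B$. Only records in $D(u)$ are affected, so $\langle F_i\rangle=U_i\pm2\eta$. Obtain $\ell$ independent estimates $\hat U^{(1)},\dots,\hat U^{(\ell)}$ from part 2 of Statement 3 with $\alpha=0.01$. Clip their coordinates to $[1/2,3/2]$, and set
$$\kappa_i=\sum_{r=0}^{\ell}\ \prod_{t=1}^{r}\big(1-\hat U_i^{(t)}\big).$$
Then $|\kappa_i|\le2$. By the geometric series, $\mathbf E\kappa_i$ differs negligibly from $1/U_i$. The vector $\kappa$ is independent of the proposal.

**Products** For each $j=1,\dots,\ell$, color the indices $1,\dots,N$ independently and uniformly with $j$ colors. For each color $t\le j$, draw a fresh vector $\kappa$ and form
$$\varphi_{j,t}(x)=\sum_{\substack{u\preceq w\prec v\\ i(w)\text{ has color }t}}\kappa_{i(w)}\,e_w(x)\,\zeta_w.$$
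Clip this function at $\pm20\ell\sqrt B$. Let $\hat S_{j,t}$ be the estimate of its mean from part 1 of Statement 3 with $\alpha=0.01$. Put
$$\hat R=1+\sum_{j=1}^{\ell}\frac{j^j}{j!}\prod_{t=1}^{j}\hat S_{j,t}.$$
Accept the proposal with probability $\hat R/2$, clipped to $[0,1]$. Repeat with new proposals until one is accepted, giving up after $\ell$ trials.

**Statement 8.** *From a sound state, this procedure uses $B\ell^{O(1)}$ clients. Its output is within distance $O(\pi(u))$, plus a negligible term, of the ideal block.*

*Proof.* The cost follows from Statements 3 and 6.

We first show that the two clippings in the last step have negligible effect. Fix the colors, the vectors $\kappa$ and a record $x$. Along the proposal, $\varphi_{j,t}(x)$ is a martingale whose squared increment bounds sum to at most $96B$. It is therefore clipped with probability at most $2e^{-2\ell^2}$. By (5), $|\langle\varphi_{j,t}\rangle|\le0.01$ except with probability $2e^{-\ell^2}$.

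Consequently all $|\hat S_{j,t}|\le0.03$, except with probability $(NTK\ell)^{O(1)}e^{-\ell^2}$. In that case $|\hat R-1|<0.1$, since $j^j/j!\le e^j$. In every case, all the products involved are at most $(NTK\ell)^{O(\ell)}\le e^{\ell^2/2}$. So, on average over $v$, clipping changes the conditional acceptance probability negligibly.

Now ignore these clippings, and let $y_i=\mathbf E[\kappa_i]\,\Delta_i(v)$. Given $v$ and the coloring, the $\hat S_{j,t}$ are independent. The mean of $\hat S_{j,t}$ is the sum of the $y_i$ of color $t$. A set of $j$ indices receives all $j$ colors with probability $j!/j^j$. Therefore
$$\mathbf E[\hat R\mid v]=\sum_{j=0}^{\ell}\sigma_j(y),$$
where $\sigma_j$ is the $j$th elementary symmetric polynomial.

For tame $v$ and complex $z$ with $|z|=2$,
$$\Big|\prod_i(1+zy_i)\Big|\le\exp\Big(2\Big|\sum_iy_i\Big|+2\sum_iy_i^2\Big)\le2.$$
Cauchy's estimate gives $|\sigma_j(y)|\le2^{1-j}$. Thus $\mathbf E[\hat R\mid v]$ differs negligibly from $\prod_i(1+y_i)$. If $v$ is also good, then by (4) it differs negligibly from $R(v)$.

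On good and tame nodes, the probabilities of proposing and accepting are therefore half those of the ideal block, up to a negligible total error. Statement 7 bounds the mass of the other nodes under both laws. Normalizing proves the claim. □

### 4.5 Proof of Statement 2

After accepting $v$, the server measures the vector $(c_iG_i(v,x))_i$ with $\alpha=0.01$, again replacing it by zero when its squared norm exceeds $2B$. It divides each $c_i$ by the corresponding estimate and moves to $v$. If $v$ is good and tame, then $c_iZ_i(v)\in[0.8,1.2]$ before the update. The new state is then sound except with negligible probability. At a leaf, the server decodes the majorities and outputs the transcript.

Consider the same process with ideal blocks. The stopping rule and the updates depend only on the path so far and on fresh clients. Its transcript therefore has law exactly $P$. It has at most $T'$ blocks, so the expected sum of $\pi(u)$ over its states is at most $T'\,\mathbf P[\tau\text{ is not good}]$. This is negligible by Statement 4. Statements 7 and 8 now couple the two processes, block by block, with negligible failure probability.

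It remains to count the blocks. Except with negligible probability, every block but the last ends with $A(v)\ge\theta/2$. By (4), $A(v)$ is at most $2\sum_{u\preceq w\prec v}a_w^2+8\beta^2$ plus a negligible term. Each such block therefore contributes at least $\theta/8$ to $\sum_wa_w^2$.

By Statement 5 there are $O(\sqrt B\,d/\theta)$ blocks. The server gives up if this number is exceeded or an update is undefined. It uses $B^{3/2}d\,\ell^{O(1)}$ clients in all, and its total error is below $1/N$ when $C$ is large. □

## 5. LOWER BOUNDS

### 5.1 A Chain of Hidden Keys

Let $k$ be large, $D=\lceil8\log_2k\rceil$ and $r=\lfloor k/D\rfloor$. A record is a triple $(c,z,b)$. The *group* $c$ is uniform among $k$ values, $z$ is independent and uniform in $\{0,1\}^D$, and $b=\pm1$.

Arrange $rD$ of the groups in $r$ layers of size $D$. There are keys $s_1,\dots,s_{r+1}\in\{0,1\}^D$, of which $s_1$ is public. In the $j$th group of layer $l$,
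$$b=(-1)^{s_l\cdot z+s_{l+1}[j]}.$$
In the remaining groups $b$ is uniform. The *chain problem* is to find the first bit of $s_{r+1}$. Its records have $O(\log k)$ bits.

**Statement 9.** *A one-shot $\gamma_0$-amplifying protocol that solves the chain problem with probability $2/3$ needs $\Omega(k^3/\log^3k)$ clients.*

*Proof.* Choose the unknown keys independently and uniformly. Suppose the clients fit into $r-1$ phases of $n_0=\lfloor k^2/(\gamma_0^4D^2)\rfloor$ clients each. Let $p^{(t)}$ be $p$ with $b$ made uniform in all layers after $t$. In the *ideal run*, clients of phase $t$ draw their records from $p^{(t)}$. Its transcript is independent of $s_{r+1}$.

Consider a client in phase $t$. Let $\nu(y)$ be the probability of her message $y$ on a uniformly random record, and let $\nu(y)f_y(x)$ be its probability on record $x$. Then $1/\gamma_0\le f_y\le\gamma_0$. Define
$$\hat f_{y,c}(s)=\mathbf E_{z,b}\big[f_y(c,z,b)\,b\,(-1)^{s\cdot z}\big],$$
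with $z,b$ uniform. Parseval's identity gives $\sum_s\hat f_{y,c}(s)^2\le\gamma_0^2$. The distance between her message laws under $p$ and $p^{(t)}$ is at most
$$W=\sum_y\nu(y)\,\frac1k\sum_{l>t}\ \sum_{c\text{ in layer }l}|\hat f_{y,c}(s_l)|.$$

Modify the ideal run so that phase $t$ uses $p^{(t-1)}$. The keys $s_l$ with $l>t$ are then independent of the history. By Jensen's inequality, $\mathbf EW^2\le\gamma_0^22^{-D}$ in the modified run.

Passing from $p^{(t-1)}$ to $p^{(t)}$ changes each message probability by a relative amount of at most $\gamma_0^2D/k$. So the likelihood ratio of the ideal run to the modified run has second moment at most $(1+\gamma_0^4D^2/k^2)^{n_0}\le e$. By Cauchy–Schwarz, $\mathbf EW\le2\gamma_0k^{-4}$ in the ideal run.

There are at most $k^3$ clients, so the real and ideal runs are within distance $2\gamma_0/k$. The protocol succeeds with probability at most $1/2+2\gamma_0/k$. □

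### 5.2 Following the Chain

Let $\alpha\le1/4$ be a positive constant, let $2\le\lambda\le k$, and put $f=\alpha/\lambda$. The server goes through the groups in the order of the layers. It questions all $n$ clients about each group.

For a group in layer $l$, the server announces its estimate of $s_l$. Each client answers $+1$, $-1$ or $0$:

- A client outside the group sends each sign with probability $f$.
- A member computes $b(-1)^{s_l\cdot z}$ with the announced key. She sends this sign with probability $\alpha$ and the opposite sign with probability $f$.
- Otherwise the answer is $0$.

The sign of the sum of the answers estimates one bit of $s_{l+1}$. The groups outside the layers are also questioned, with an arbitrary key.

If the announced key is correct, an answer has mean at least $\alpha/(2k)$ in the correct direction and variance at most $3\alpha/\lambda$. Apply Bernstein's inequality and a union bound to the run in which the correct keys are always announced. All keys are recovered with probability $0.9$ once
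$$n\ge C_1k^2\log k/\lambda.\tag{6}$$

A record affects only one of a client's answers. It multiplies her likelihood, relative to an outsider's, by $\lambda$, by $1$, or by $(1-\alpha-f)/(1-2f)\in[1/2,1]$. The protocol is therefore $2\lambda$-amplifying.

**Statement 10.** *For all large $N$ there are decision problems with $d=O(\log N)$, solved with probability $2/3$ by $N$ clients and $T=N^{O(1)}$ bits, as follows.*

1. *For each $4\le\gamma\le N$, there is one that a $\gamma$-amplifying protocol solves, while one-shot $\gamma_0$-amplifying protocols need $\Omega((\gamma N)^{3/2}/\log^6N)$ clients.*
2. *There is one that an $N^{-\Omega(\log N)}$-safe protocol solves, while one-shot $\gamma_0$-amplifying protocols need $\Omega(N^3/\log^{12}N)$ clients.*

*Proof.* For part 1, take $k=\lfloor\sqrt{\gamma N}/(C_2\log N)\rfloor$ with $C_2$ large, and $\lambda=\min\{\gamma/2,k\}$. Apply (6) and Statement 9.

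For part 2, let $k$ be a power of two, $\delta=k^{-\log k}$ and $\alpha=(\rho_2-\rho_1)/21$. The protocol must be safe under every distribution, so the server first checks that all groups are rare.

For $j=1,\dots,\log_2k$, it uses $O(2^j\log(k/\delta))$ fresh clients. Each sends the first $j$ bits of $c$ with probability $\alpha$, and $j$ uniform bits otherwise. The server halts if some string has frequency above $(1+\alpha/2)2^{-j}$.

By Chernoff's bound, uniform groups pass all stages with probability at least $1-\delta$. For any distribution, except with probability $\delta/2$, the server does not pass the first stage $j$ at which some prefix has mass above $2\cdot2^{-j}$. Outside that event, every stage $j$ that is run has all prefix masses at most $4\cdot2^{-j}$. A client's posterior is then a mixture that gives the prior weight at least $1-5\alpha$. If all stages pass, every group has mass at most $2/k$.

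Now run the chain protocol on fresh clients, with $\lambda=\alpha k/(C_3\log(k/\delta))$ and $C_3$ large. Except with probability $\delta/2$, every client gives at most $5fk$ nonzero answers. The groups on which she gave them have total posterior probability at most
$$2\lambda\cdot5fk\cdot\frac2k=20\alpha.$$
On all other groups her likelihood equals its minimum. Her posterior is therefore within distance $20\alpha<\rho_2-\rho_1$ of the prior, which excludes both upward and downward breaches.

By (6), the protocol uses $O(k\log^3k)$ clients. Take $k=\Theta(N/\log^3N)$ and apply Statement 9. □

## 6. LARGE BREACH PROBABILITY

Statement 1 says nothing when $\delta$ is constant. A polynomial bound still holds in this case, and it does not depend on $T$.

**Statement 11.** *Let a protocol be $\delta$-safe, and let $0<\xi<1$. There is a one-bit survey with $\mathrm{poly}(N,d,1/\xi)$ clients that, for every $p$, finds with probability at least $1-\xi$ a distribution $q$ such that $P_q$ is within distance $\delta+\xi$ of $P_p$. For fixed $\gamma$, the same holds for $\gamma$-amplifying protocols with $\delta=0$.*

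The proof is in Appendix A.3. The server can then run the protocol by itself on synthetic records drawn from $q$.

## 7. CONCLUSION

For public protocols on independent, identically distributed records, one-shot amplification loses only polynomially against any other way of avoiding breaches under all priors. When breaches are sufficiently improbable, the exact exponent of the loss is $3$, up to factors of $d$ and $\mathrm{polylog}(NT)$. Against fully interactive local privacy it is $3/2$.

Several questions remain.

- Can these exponents be reached by a computationally efficient server?
- What is the exact exponent when the breach probability is constant?
- What is the best dependence on $d$? The separation in [9] shows that some dependence is needed in a bound that does not involve $T$.

## APPENDIX

## A. PROOFS

### A.1 Proof of Statement 4

Let $E_i$ be the set of pairs $(x,\tau)$ such that $L_i(v,x)>2K$ at some $v\preceq\tau$. Summing over the first such node gives
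$$\mathbf P[(X_i,\tau)\in E_i]\ge2K\,\mathbf P[(X',\tau)\in E_i].$$
Together with (1), this yields $\mathbf P[(X',\tau)\in E_i]\le2e^{-\ell}$.

Now fix $x$. Under $P$, each $L_i(v,x)$ is a martingale, and only one of them moves at each step. Let $S_0=2N+6K\ell$. Stop at the first node where some $L_i>2K$ or $\sum_iL_i>S_0$. Up to and including that node, $L_i\le3K$ and
$$\sum_iL_i^2\le B_0:=3K(S_0+K)\le21K(N+K)\ell.$$

The product $\prod_i(1+L_i/(3K))$ is a martingale. It starts below $e^{N/(3K)}$, and through the stopping node it is at least $2^{\sum_iL_i/(3K)}$. By the maximal inequality, we stop with $\sum_iL_i>S_0$ with probability at most $e^{-\ell}$.

The conditional variance of the step at $w$ is at least $L_{i(w)}^2(\mu_w(x)-\mu_w^P)^2$. Let $Y$ be the sum of these terms before stopping. From any node, the expected remaining sum is at most the expected final value of $\sum_iL_i^2$, which is at most $B_0$. The remaining sum therefore exceeds $2B_0$ with probability at most $1/2$.

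Each term is at most $B_0$. Restarting the argument each time the sum grows by more than $2B_0$ gives $\mathbf P[Y>3jB_0]\le2^{-j}$. Take $j=2\ell$, and note that $6\ell B_0\le B$.

It follows that $\mathbf P[X'\in D(\tau)]\le(2N+2)e^{-\ell}$. By (1), $\mathbf P[X_i\in D(\tau)]=O(NKe^{-\ell})$. For the node $v$ reached at any fixed depth,
$$\mathbf E\,\langle L_i(v,\cdot)\mathbf 1_{D(v)}\rangle=\mathbf P[X_i\in D(v)]\le\mathbf P[X_i\in D(\tau)].$$
Markov's inequality and a union bound over clients and depths finish the proof. □

### A.2 Proof of Statement 5

Fix a good leaf $\tau$. Draw $s$ records from $p$, and let $q$ be their empirical distribution. Let $Y_i$ be the mean under $q$ of $L_i(\tau,x)\mathbf 1[x\notin D(\tau)]$. Then
$$\frac{P_q(\tau)}{P(\tau)}\ge\prod_iY_i,\qquad1-\eta\le\mathbf EY_i\le1,\qquad\sum_i\operatorname{Var}Y_i\le\frac Bs.$$

Each $Y_i$ averages $s\ge14K\ell$ independent terms in $[0,2K]$. By Chernoff's bound, all $Y_i\ge1/2$ except with negligible probability. In that case
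$$\sum_i\ln Y_i\ \ge\ W:=\sum_i\big((Y_i-1)-(Y_i-1)^2\big).$$
We have $\mathbf EW\ge-2N\eta-B/s$, and always $W\le N/4$. So some sample has all $Y_i\ge1/2$ and $W\ge-2\sqrt B-2$. This sample has weight $|V_X|^{-s}$ in $\bar P$. Hence
$$\ln\frac{P(\tau)}{\bar P(\tau)}=O(\sqrt B\,d).\tag{7}$$

The step at $v$ multiplies $P/\bar P$ by $1+a_v\zeta_v$. For $|y|\le0.1$ we have $\sqrt{1+y}\le1+y/2-y^2/10$. Also $\mathbf E_{\bar P}\,\zeta_v^2\ge1$. Therefore, conditionally on $v$,
$$\mathbf E_P(1+a_v\zeta_v)^{-1/2}=\mathbf E_{\bar P}(1+a_v\zeta_v)^{1/2}\le e^{-a_v^2/10}.$$
Thus $(\bar P/P)^{1/2}\exp(\sum a_v^2/10)$ is a supermartingale under $P$. Except with probability $e^{-\ell}$,
$$\sum_{v\prec\tau}a_v^2\le5\ln\frac{P(\tau)}{\bar P(\tau)}+10\ell.$$
Combine this with (7) and Statement 4. □

### A.3 Proof of Statement 11

We prove the bound with error $\delta+O(\xi)$; rescaling $\xi$ gives the statement. Write $L_i^q$ for the lift under a prior $q$.

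**Lemma 1.** *For a $\delta$-safe protocol there is $K=O(N^2/\xi^2)$ such that, under every $q$, all the lifts $L_i^q(\tau,X_i)$ are at most $K$ with probability at least $1-\delta-2\xi$.*

*Proof.* Put
$$n=\lceil N^2/\xi+2N/\rho_1\rceil,\qquad H=2/(\xi\rho_1),\qquad K=Hn/(1-\rho_2).$$
Draw $n$ samples from $q$, and run the protocol under their empirical distribution $q'$. Except with probability $\xi$, the clients receive samples with distinct indices. Given this, their records are independent draws from $q$, and the unused samples are independent of the run.

Suppose some client has $L_i^q(\tau,X_i)>K$, and take the first such $i$. Let $Q(x)$ be the property $L_i^q(\tau,x)>H$. Its probability under $q$ is at most $1/H$. By Markov's inequality, the unused samples contribute at most $\rho_1/2$ to $q'(Q)$, except with probability $\xi$. The used samples contribute at most $N/n\le\rho_1/2$.

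Under $q'$, the posterior probability of $\neg Q$ is at most $H/(K/n)=1-\rho_2$. This is a breach under $q'$, and such breaches have probability at most $\delta$. □

For a $\gamma$-amplifying protocol, take $K=\gamma$ instead.

The survey uses multiplicative weights [2]. Let $\alpha=\xi/(3NK)$, and start with $q$ uniform. In each round, draw $\tau\sim P_q$. For every $i$, measure within $\alpha$ the mean under $p$ of
$$\varphi_i=\frac1K\,L_i^q(\tau,\cdot)\,\mathbf 1[L_i^q(\tau,\cdot)\le K].$$
If some estimate is below $\mathbf E_q\varphi_i-2\alpha$, choose one such $i$, multiply $q$ by $e^{-\alpha\varphi_i}$ and normalize.

By Hoeffding's lemma, an update lowers $KL(p\,\|\,q)$ by at least $\alpha^2/2$. There are thus $O(d/\alpha^2)$ updates. Stop after $O(\xi^{-1}\log(d/(\alpha\xi)))$ consecutive rounds without an update. The number of clients is polynomial.

With probability at least $1-\xi$, all measurements are accurate and the final $q$ has the following property. For all but a $\xi$ fraction of $\tau\sim P_q$, every $i$ satisfies $\mathbf E_p\varphi_i\ge\mathbf E_q\varphi_i-3\alpha$. Since $K\,\mathbf E_q\varphi_i\in[0,1]$, such transcripts satisfy
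$$\frac{P_p(\tau)}{P_q(\tau)}\ \ge\ \prod_iK\,\mathbf E_p\varphi_i\ \ge\ \prod_iK\,\mathbf E_q\varphi_i-\xi.$$
The last product is the probability under $q$, given $\tau$, that all lifts are at most $K$. By Lemma 1 its mean is at least $1-\delta-2\xi$. Hence
$$\sum_\tau\min\{P_p(\tau),P_q(\tau)\}\ge1-\delta-4\xi.\qquad\square$$
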